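# Neuron birth-death dynamics converges globally at the square of the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The birth-death process of Rotskoff, Jelassi, Bruna and Vanden-Eijnden trains a shallow network by combining gradient descent with random killing and cloning of neurons. Their convergence theorem for networks concerns infinite width and assumes that the dynamics has a limit. We prove global convergence of the process with $n$ neurons, with no assumption on its trajectory. For smooth activations and any target strictly inside the Barron ball, the loss obeys the mean-field bound $1/t$, up to a logarithm, until time $n^{2-\varepsilon}$. It therefore reaches $n^{-2+o(1)}$, whereas $n$ independent samples from an optimal distribution give $n^{-1}$. The exponent $2$ is optimal. The birth-death rate need only exceed the gradient rate by a factor $n^{\varepsilon}$, and the result extends to the discrete algorithm with one data point per step. For nondegenerate sparse minimizers, a constant ratio of rates gives excess loss $O(n^{-2})$ for exponentially long times. For boundary targets, extinction can stop the process at loss $(\log n)^{-2}$.

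## 1 Introduction

A function in the convex hull of a bounded family of neurons can be approximated by an average of $n$ of them with squared error $O(1/n)$ [Bar93]. This is the Monte Carlo rate, obtained by sampling the neurons independently from an optimal distribution. Training has to find such a distribution. The mean-field theory of [CB18, MMN18, RV18, SS18] describes the search, for $n=\infty$, by a transport equation.

Rotskoff, Jelassi, Bruna and Vanden-Eijnden [RJBV19] added a birth-death term to this equation and realized it by killing and cloning neurons at random. They showed that if the solution converges, its limit is a global minimizer, and they gave an asymptotic rate $1/t$. A formal central limit theorem led them to call the noise *self-quenching*, since events become rare as the fit improves. They left open how large $n$ must be, and whether a finite system eventually enters a regime in which its fluctuations grow.

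In this work we show that self-quenching squares the Monte Carlo rate. An event moves mass $1/n$, and events occur at rate $O(n\sqrt{\text{loss}})$. If the loss decays like $1/t$, the variance injected into the distribution of neurons by time $t$ is $O(\sqrt t/n)$, which stays small until $t\approx n^2$. Turning this count into a theorem requires two facts. The noise must not be amplified, although Grönwall's inequality allows a factor $e^{C\sqrt t}$. It must also stay out of the loss, although at late times its variance far exceeds $1/t$. We prove both by a pathwise argument that never compares the particles with the mean-field solution.

Our results are the following.

**Global convergence at finite width.** For smooth activations and interior targets, width $T^{1/2+o(1)}$ suffices to follow the rate $1/t$, up to a logarithm, until time $T$. For nondegenerate sparse minimizers the excess loss decays exponentially to $O(n^{-2})$ (Section 4).

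**Stability under self-quenching noise.** The main theorem follows from a deterministic statement about paths that solve the birth-death equation up to a rough error (Section 5).

**A guarantee for the implemented algorithm.** The same bound holds with discrete time steps, population control and mini-batches of any size (Section 6).

**Sharpness.** The exponent $2$ cannot be improved. Without the interior condition, exponentially many neurons may be needed although the mean-field loss decays like $1/t$ (Section 7).

## 2 Related Works

At infinite width, birth-death without transport is an entropic mirror flow, whose rates $1/t$ and $(\log t)/t$ are well understood [Chi22b]. With transport, there are local rates for ReLU networks [CCCF26] and an unconditional convergence theorem for Gaussian mixture likelihoods [WJL+26]. Birth-death has also been studied for sampling and for entropy-regularized energies [LLN19, LMS23].

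The closest finite-particle results attach a real weight to each particle. Chizat [Chi22a] proves global convergence of this deterministic dynamics for nondegenerate sparse problems, from a fine initialization, when the weights move much faster than the positions. We borrow from that work the view of transport as a perturbation of a mirror flow, and the local gradient inequality that we adapt in Appendix D. De Castro, Gadat and Marteau [DGM26] add spawning and pruning to such a scheme. For $C^2$ kernels on a $k$-dimensional domain they obtain error $N^{-1/(4(k+2))}$ from $N$ samples, up to logarithms. Neither work represents weights by random numbers of clones, which is the source of the noise studied here.

For gradient descent alone, [CRBV20] gives conditions under which fluctuations vanish on the central limit scale when $n\to\infty$ before $t\to\infty$. Glasgow and Bruna [GB26] bound the squared distance to the mean-field output by $O(n^{-\min(1,c/6)})$, uniformly in time, assuming that the mean-field loss is $O(t^{-c})$ with integrable square root. Wang and Yang [WY27] show that exponential width can be needed to track a limit whose loss decays like $1/t$. Our Proposition 7.2 is a counterpart for birth-death, with a different mechanism. For mean-field Langevin dynamics the particle error in the objective is $O(1/n)$ [Nit24].

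Equally weighted quadrature rules with squared error near $n^{-2}$ can be built by discrepancy methods from samples of the target measure [ALS21, DM24], and free real weights can do better still [Bac17]. Birth-death has no access to the target measure and performs no balancing step. To our knowledge, no earlier result gives this process a loss polynomially small in $n$.

Our proof also uses two classical devices: Young's estimate for integrals of rough paths [You36], and the suffix-averaging argument of Shamir and Zhang [SZ13].

## 3 Birth-Death Dynamics at Finite Width

### 3.1 Network and energy

Let $D$ be a closed Riemannian manifold of dimension $k$, not necessarily connected, and let $\mathcal M(D)$ be its set of probability measures. Let $H$ be a real Hilbert space, typically $L^2$ of the data distribution. A neuron is a $C^\infty$ map $\varphi:D\to H$ with $\|\varphi\|\le1$. Given a target $f\in H$, set

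$$f_\mu=\int_D\varphi\,d\mu,\qquad r=f_\mu-f,\qquad \mathcal E[\mu]=\tfrac12\|r\|^2 .$$

A network of width $n$ corresponds to $\mu=n^{-1}\sum_i\delta_{\theta_i}$. The representable functions form the convex set $\mathcal C=\{f_\mu:\mu\in\mathcal M(D)\}$. We write $\mu(g)=\int g\,d\mu$. The potential and its centered version are

$$V(\theta)=\langle r,\varphi(\theta)\rangle,\qquad \tilde V(\theta)=V(\theta)-\mu(V)=\langle r,\varphi(\theta)-f_\mu\rangle. \tag{1}$$

### 3.2 The particle process

Let $\alpha$ be the birth-death rate of [RJBV19]. We measure time on the birth-death clock, so our $t$ is their $\alpha t$, and gradient descent has speed $\beta=1/\alpha$. The case $\beta=0$ is allowed.

The neurons start independently from a law $\pi$ that dominates a positive multiple of the volume measure. Between events they follow $\dot\theta_i=-\beta\nabla V(\theta_i)$. A neuron with $\tilde V(\theta_i)>0$ dies at rate $\tilde V(\theta_i)$, and a uniformly chosen neuron is cloned. A neuron with $\tilde V(\theta_i)<0$ is cloned at rate $|\tilde V(\theta_i)|$, and a uniformly chosen neuron dies. Equivalently,

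$$\theta_i\ \text{ is replaced by a copy of }\ \theta_j\ \text{ at rate }\ n^{-1}\big(\tilde V_+(\theta_i)+\tilde V_-(\theta_j)\big). \tag{2}$$

This is the process of [RJBV19, Section 5], with the sign convention of their Algorithm 1. It uses no reinjection. We write $\mu_t$ for its empirical measure, and $r_t,\tilde V_t$ for the corresponding residual and potential.

Since $\mu(\tilde V_+)=\mu(\tilde V_-)$, the jumps give $\mu_t(g)$ the drift $-\mu_t(g\tilde V_t)$. Hence $\mu_t$ solves the mean-field equation

$$\partial_t\mu_t=\beta\,\nabla\cdot(\mu_t\nabla\tilde V_t)-\tilde V_t\,\mu_t \tag{3}$$

up to a martingale. The total event rate is $n\mu_t(|\tilde V_t|)\le2n\|r_t\|$. This inequality is the self-quenching property.

## 4 Convergence of the Dynamics with $n$ Neurons

### 4.1 Interior targets

**Assumption 4.1.** There is $\delta\in(0,1]$ such that $f-\delta(\varphi(\theta)-f)\in\mathcal C$ for every $\theta\in D$.

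This implies $f\in\mathcal C$, so $\|r\|\le2$. The main example is a network with output weights of both signs, for which $\varphi(D)=-\varphi(D)$ and $\mathcal C$ is the unit Barron ball. Every target of Barron norm at most $b<1$ then satisfies the assumption with $\delta=(1-b)/(1+b)$. After rescaling the output, this covers all Barron functions for the given family of neurons, including finite teacher networks. For tanh, sigmoid, softplus or Gaussian units, the data distribution may be any law with compact support.

Let $I(f)=\inf\{D_{\rm KL}(\nu\|\pi):f_\nu=f\}$, which may be infinite.

**Theorem 4.2 (Global Convergence and Rate: Interior Targets).** *Let Assumption 4.1 hold, and fix $\eta\in(0,1)$ and $p\ge1$. There is $T_0$ such that, whenever*

$$T\ge T_0,\qquad n\ge T^{1/2+\eta},\qquad \alpha\ge T^{\eta},$$

*the following holds with probability at least $1-T^{-p}$:*

$$\mathcal E[\mu_t]\le\frac{\min\{\log T,\ I(f)+1\}}{2t}\qquad\text{for all }1\le t\le T. \tag{4}$$

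*The threshold $T_0$ depends only on $\eta$, $p$, $\delta$, $D$, the lower bound on $\pi$, and bounds on the derivatives of $\varphi$.*

The theorem is proven in Section 5 and Appendices A and B. Taking $T=n^{2/(1+2\eta)}$ with $\eta$ small gives:

**Corollary 4.3.** *Under Assumption 4.1, let $\varepsilon>0$ and $\alpha\ge n^\varepsilon$. There is a deterministic time $T\le n^2$ at which $\mathcal E[\mu_T]\le n^{-2+\varepsilon}$, except with probability smaller than any power of $1/n$.*

The bound (4) holds for the current network at every time, without averaging, and its exponents do not depend on the dimension. If birth-death is switched off at time $T$, gradient descent keeps the loss below the level reached. There is no upper restriction on $\alpha$.

### 4.2 Sparse minimizers

When the target lies outside $\mathcal C$, the minimizer is often atomic, and gradient descent is needed to locate its atoms. We use a standard nondegeneracy condition, as in [DP15, Chi22a].

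**Assumption 4.4.** The energy has a minimizer $\mu_*=\sum_{l=1}^m w_l\delta_{z_l}$ with all $w_l>0$. The vectors $\varphi(z_l)$ are affinely independent. The centered potential $\tilde V_*$ of $\mu_*$, which vanishes at the $z_l$, is positive elsewhere and has a positive definite Hessian at each $z_l$.

**Theorem 4.5 (Global Convergence and Rate: Sparse Minimizers).** *Under Assumption 4.4 there is $\alpha_0$, independent of $n$, with the following property. For every finite $\alpha\ge\alpha_0$ there are $c,C>0$ such that, for all $n$,*

$$\mathbb E\,\mathcal E[\mu_t]-\mathcal E[\mu_*]\le Ce^{-ct}+Cn^{-2}\qquad\text{for }0\le t\le e^{cn}.$$

*If $m\ge2$, then for at least one of any two consecutive widths $n$, every network of width $n$ has excess loss at least $cn^{-2}$.*

The proof is in Appendix D.

## 5 From Particle Dynamics to a Perturbed PDE

Write $\|g\|_j$ for the $C^j(D)$ norm and $\|m\|_{-j}=\sup\{m(g):\|g\|_j\le1\}$ for its dual. Let $(\mu_t)_{t\le T}$ be any weakly càdlàg path in $\mathcal M(D)$. Its *defect* in (3) is

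$$W_t(g)=\mu_t(g)-\mu_0(g)+\int_0^t\mu_u\big(g\tilde V_u+\beta\nabla g\cdot\nabla\tilde V_u\big)\,du .$$

We measure increments in logarithmic time:

$$\omega(s,t)=\log\frac{1+t}{1+s},\qquad\bar\omega(s,t)=\omega(s,t+1).$$

The defect needs to be controlled only while the loss is small. Accordingly, set

$$\rho(t)=\Big(\frac{\log T}{1+t}\Big)^{1/2},\qquad\sigma=T\wedge\inf\{t:\|r_t\|>\rho(t)\}.$$

**Theorem 5.1 (Pathwise Stability).** *Let Assumption 4.1 hold, let $\kappa\in(0,1]$, and let $q\ge1+1/\kappa$ be an integer. For all sufficiently large $T$ and all $0\le\beta\le T^{-\kappa}$, every path with*

$$\|\mu_0-\pi\|_{-q}\le T^{-\kappa},\qquad\|W_t-W_s\|_{-q}\le T^{-\kappa}\,\bar\omega(s,t)^{1/2}\quad(0\le s\le t\le\sigma) \tag{5}$$

*satisfies (4).*

Thus a defect of size $T^{-\kappa}$, for arbitrarily small $\kappa$, is compatible with a loss of order $(\log T)/T$.

The proof, in Appendix A, studies the cumulative potential $A_t=\int_0^t\tilde V_u\,du$. Without defect or transport, the measure $e^{A_t}\mu_t$ would be constant. As long as it stays near $\pi$, conservation of mass bounds $A_t$ from below. This bounds the accumulated loss, and Assumption 4.1 then bounds $A_t$ from above, which prevents extinction.

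The difficulty is that our bound on the total variation of $t\mapsto A_t$ is about $\sqrt T$, far too large to estimate either perturbation directly. An entropy inequality shows that $A_t$ is $\frac12$-Hölder in logarithmic time with a constant $T^{o(1)}$. Both perturbations can then be treated as Young integrals.

The probabilistic input, proven in Appendix B, is the following.

**Proposition 5.2 (Self-Quenching).** *Let $\kappa=\eta/3$ and let $q>k/2+2$ be an integer. If $T$ is large and $n\ge T^{1/2+\eta}$, the process of Section 3.2 satisfies (5) with probability at least $1-T^{-p}$.*

Theorem 4.2 follows from these two statements by choosing $q$ large enough for both.

## 6 Algorithms

We now consider the synchronous mini-batch form of [RJBV19, Algorithm 1]. The inputs $x$ lie in a closed ball of $\mathbb R^d$ and have a density bounded below. The activation $\varphi(x,\theta)$ is jointly smooth with $|\varphi|\le1$, and the labels are $f(x)$. One step of size $\Delta$ consists of four operations.

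1. Draw fresh inputs $x_1,\dots,x_P$ and compute
$$\hat V(\theta)=\frac1P\sum_{l=1}^P r(x_l)\varphi(x_l,\theta),\qquad v_i=\hat V(\theta_i)-\frac1n\sum_{j=1}^n\hat V(\theta_j).$$
2. Move each neuron to $\theta_i'=\exp_{\theta_i}(-\beta\Delta\nabla\hat V(\theta_i))$.
3. Independently for each $i$, with probability $1-e^{-\Delta|v_i|}$, kill neuron $i$ if $v_i>0$ and duplicate it if $v_i<0$.
4. Restore the population to $n$, by killing neurons chosen uniformly without replacement or duplicating neurons chosen uniformly with replacement.

Some $v_i$ is nonpositive, so step 3 never empties the population. Let $\mu^j$ be the empirical measure after $j$ steps.

**Theorem 6.1 (Convergence of the Stochastic Algorithm).** *In this setting, Theorem 4.2 holds for the path $\mu_t=\mu^{\lfloor t/\Delta\rfloor}$ with $\Delta=T^{-\eta}$ and any batch size $P\ge1$. The threshold $T_0$ now also depends on the input law and on the joint derivatives of $\varphi$.*

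The proof is in Appendix C. With $P=1$, a single pass over $N$ samples, using $N^{1/2+o(1)}$ neurons, gives population loss $N^{-1+o(1)}$.

## 7 Two Examples

### 7.1 Mixture of bumps

Let the inputs be uniform on the torus $\mathbb T^d$. Take $D=\{\pm1\}\times\mathbb T^d$ and $\varphi(x,(c,y))=c\,\phi(x-y)$, where $\phi$ is smooth, $|\phi|\le1$, and $\phi$ has mean $\bar\phi\ne0$. A periodized Gaussian is an example. The target $f=\phi/2$ satisfies Assumption 4.1.

**Proposition 7.1.** *If $n$ is odd, every network of width $n$ has $\mathcal E\ge\bar\phi^2/(8n^2)$.*

*Proof:* If $j$ neurons have $c=-1$, the residual has mean $\bar\phi\,(n-4j)/(2n)$, and $|n-4j|\ge1$. $\square$

The exponent $1/2$ in Theorem 4.2 and the exponent $2$ in Corollary 4.3 are therefore optimal.

### 7.2 Premature extinction

Let $D$ consist of three circles, each of $\pi$-mass $1/3$, and let $H=\mathbb R^2$. Let $\varphi$ be constant on each circle, with

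$$\varphi_1=(a,a),\qquad\varphi_2=(0,0),\qquad\varphi_3=(1,0),\qquad f=(a/8,0),$$

where $a>0$ is small. The target lies on the boundary of $\mathcal C$. All derivatives of $\varphi$ vanish, and $f=f_\nu$ with $D_{\rm KL}(\nu\|\pi)\le\log3$. Along the solution of (3) started at $\pi$, the loss decreases and $\frac{d}{dt}D_{\rm KL}(\nu\|\mu_t)=-2\mathcal E[\mu_t]$. Its loss is therefore at most $(\log3)/(2t)$, uniformly in $a$.

**Proposition 7.2.** *Let $a=1/(6400\log n)$. For any $\alpha$, with probability tending to one as $n\to\infty$, the process with $n$ neurons satisfies $\inf_{t\ge0}\mathcal E[\mu_t]\ge a^2/256$.*

The third type of neuron is needed in the end, but it is disfavored for long enough to die out; see Appendix E. A guarantee of loss $\epsilon$ that is uniform over this family thus requires width $\exp(c/\sqrt\epsilon)$.

## 8 Conclusions

For smooth activations and interior targets, killing and cloning $n$ neurons follows the mean-field convergence bound almost down to $n^{-2}$, the limit that equal weights impose in general. Self-quenching keeps the accumulated noise small, and the interior condition keeps every region of parameter space populated.

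Several questions remain. Theorem 4.2 needs $\alpha$ to grow, though more slowly than any given power of the inverse accuracy. Its proof shows that gradient descent does no harm, and draws no benefit from it. We do not know whether a constant $\alpha$ suffices, as it does in Theorem 4.5. The threshold $T_0$ may grow very quickly with the dimension, and the argument uses too many derivatives to cover ReLU units. Finally, for interior targets we have not described the process after time $n^2$, when random cloning may exhaust the diversity of the population.

## A Proof of Theorem 5.1

### A.1 Preliminaries

We write $x\prec y$ if, for every $\varepsilon>0$, we have $x\le C_\varepsilon T^\varepsilon y$. The constant $C_\varepsilon$ may depend on the fixed exponents and on the data listed in Theorem 4.2, but not on $T$, $n$, $\beta$, the path or the times considered. Throughout, $T$ is large. Note that $\omega\le\bar\omega\prec1$ on $[0,T]$.

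We use three standard facts about functions on a closed manifold.

* **(F1)** $\|gh\|_j\le C\|g\|_j\|h\|_j$ and $\|e^g\|_j\le Ce^{\|g\|_0}(1+\|g\|_j)^j$.
* **(F2)** For every $j$ and $\varepsilon\in(0,1)$ there are $j'$ and $C$ with $\|g\|_j\le C\|g\|_{L^2(\pi)}^{1-\varepsilon}\|g\|_{j'}^{\varepsilon}$. This follows from Sobolev embedding, interpolation, and the lower bound on $\pi$.
* **(F3)** For $\ell\in(0,1]$ and $\|g\|_q\le1$ there is $g^\ell$ with $\|g^\ell\|_{q+1}\le C/\ell$ and $\|g-g^\ell\|_1\le C\ell^{q-1}$. To obtain it, mollify in charts with a kernel whose moments of orders $1,\dots,q-1$ vanish.

Define

$$A_t=\int_0^t\tilde V_u\,du,\qquad M_t=e^{A_t}\mu_t,\qquad N_t=\mu_t-\mu_0+\int_0^t\tilde V_u\mu_u\,du .$$

The signed measure $N_t$ has total mass zero. It combines the two perturbations:

$$N_t(g)=W_t(g)-\beta\int_0^t\mu_u(\nabla g\cdot\nabla\tilde V_u)\,du. \tag{6}$$

By (1), $\|\tilde V_u\|_j\le C_j\|r_u\|$. Hence, for every $j$,

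$$\|\tilde V_u\|_j\prec(1+u)^{-1/2}\quad(u<\sigma),\qquad\|A_t-A_s\|_j\prec T^{1/2}\omega(s,t)\quad(s\le t\le\sigma). \tag{7}$$

**Lemma A.1.** *For every continuous $g$ and all $s\le t$,*

$$(M_t-M_s)(g)=(N_t-N_s)(ge^{A_t})-\int_s^t(N_u-N_s)\big(g\,\partial_ue^{A_u}\big)\,du. \tag{8}$$

*Proof:* The path $m_u=\mu_u-(N_u-N_s)$ equals $\mu_s-\int_s^u\tilde V_v\mu_v\,dv$. So $m_u(ge^{A_u})$ is absolutely continuous, with derivative $(m_u-\mu_u)(g\tilde V_ue^{A_u})$. Integrate from $s$ to $t$. $\square$

**Lemma A.2.** *On an interval $[0,\tau]\subset[0,T]$, let $g_t=g_0+\int_0^t\dot g_u\,du$ be a path in $C^q(D)$, and let $m_t$ be a measurable path of signed measures. Suppose that, for all $s\le t$ and almost every $u$,*

$$\|g_t-g_s\|_q\le c_1\omega(s,t)^{1/2},\quad\|\dot g_u\|_q\le c_1(1+u)^{-1/2},\quad\|m_t-m_s\|_{-q}\le c_2\bar\omega(s,t)^{1/2}.$$

*Then $J(s,t)=\int_s^t(m_u-m_s)(\dot g_u)\,du$ satisfies $|J(s,t)|\le Cc_1c_2\,\omega(s,t)\log T$.*

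*Proof:* If $t-s\le1$, then $\bar\omega(s,t)\le2/(1+s)$ and $(t-s)/(1+s)\le2\omega(s,t)$. Direct integration gives $|J(s,t)|\le3c_1c_2\,\omega(s,t)$.

If $t-s>1$, then $\bar\omega(s,t)\le2\omega(s,t)$. Choose $v$ with $\omega(s,v)=\omega(v,t)$. We have

$$J(s,t)=J(s,v)+J(v,t)+(m_v-m_s)(g_t-g_v),$$

and the last term is at most $c_1c_2\,\omega(s,t)$ in absolute value. Repeat this bisection on every piece longer than $1$. A piece with $\omega\le1/(1+T)$ has length at most $1$, so there are $O(\log T)$ generations. Since $\omega$ is additive, each generation contributes at most $c_1c_2\,\omega(s,t)$, and the final pieces together contribute at most $3c_1c_2\,\omega(s,t)$. $\square$

### A.2 The bootstrap

Let $\Lambda-1$ be the supremum of $\max|\nabla g|$ over all functions $g=\langle h,\varphi\rangle+c$ with $\|h\|\le2T$, $c\in\mathbb R$ and $\|g\|_0\le\log T$. These functions satisfy $\|g\|_j\le C_jT$ for every $j$, so (F2) gives $\Lambda\prec1$. Define $\Gamma$ by

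$$\inf_\theta\pi\big(B(\theta,1/\Lambda)\big)=2e^{1-\Gamma},$$

where $B$ denotes a geodesic ball. Then $\Gamma\ge1$ and $e^\Gamma\le C\Lambda^k\prec1$. In particular $\Gamma=o(\log T)$, and we may assume $2\Gamma/\delta\le\log T$.

Set $X=T^{\kappa/16}$ and $\epsilon_T=T^{-\kappa/4}$. Let $\tau$ be the largest time in $[0,\sigma]$ such that

$$\|A_t\|_0\le2\Gamma/\delta,\qquad\|A_t-A_s\|_{q+1}\le X\omega(s,t)^{1/2}\qquad(s\le t\le\tau). \tag{9}$$

The path $A$ is Lipschitz in $C^{q+1}(D)$. The ratio $\|A_t-A_s\|_{q+1}/\omega(s,t)^{1/2}$ therefore extends continuously by zero to $s=t$. To prove $\tau=\sigma$, it suffices to improve both bounds in (9) by a factor $2$. In Steps 1–3, all times lie in $[0,\tau]$.

By (7), (9) and (F2), $\|A_t\|_q\prec1$. Since $e^{2\Gamma/\delta}\prec1$, (F1) gives

$$\|e^{\pm A_t}\|_q\prec1,\qquad\|e^{\pm A_t}-e^{\pm A_s}\|_q\prec X\omega(s,t)^{1/2},\qquad\|\partial_ue^{A_u}\|_q\prec(1+u)^{-1/2}\ \text{ a.e.} \tag{10}$$

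**Step 1: $M_t$ stays close to $\pi$.** Let $Y$ and $Z$ be the smallest constants such that

$$\|N_t-N_s\|_{-q}\le Y\bar\omega(s,t)^{1/2},\qquad\|\mu_t-\mu_s\|_{-q}\le Z\bar\omega(s,t)^{1/2}.$$

They are finite because $\bar\omega\ge1/(2+T)$. Apply Lemma A.2 to the integral in (8), with $\|g\|_q\le1$. By (10),

$$\|M_t-M_s\|_{-q}\prec XY\bar\omega(s,t)^{1/2}. \tag{11}$$

Writing $\mu_t-\mu_s=e^{-A_t}(M_t-M_s)+(e^{-A_t}-e^{-A_s})M_s$, we deduce $Z\prec X(1+Y)$.

Next we bound the transport term in (6) over $[s,t]$, for $\|g\|_q\le1$. Use (F3) with $\ell=T^{-\kappa/2}$, so that $\ell^{q-1}\le T^{-1/2}$. By (7), the part $g-g^\ell$ contributes $\prec\beta\,\omega(s,t)$. For the other part put $g_u=\nabla g^\ell\cdot\nabla A_u$, which satisfies the hypotheses of Lemma A.2 with $c_1\prec X/\ell$. Then

$$\Big|\int_s^t\mu_u(\dot g_u)\,du\Big|\le|\mu_s(g_t-g_s)|+\Big|\int_s^t(\mu_u-\mu_s)(\dot g_u)\,du\Big|\prec\frac X\ell(1+Z)\,\bar\omega(s,t)^{1/2}.$$

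Since $\beta/\ell\le T^{-\kappa/2}$, hypothesis (5) and (6) yield

$$Y\prec T^{-\kappa/2}X(1+Z)\prec T^{-3\kappa/8}(1+Y).$$

For large $T$, the term in $Y$ on the right can be absorbed. Together with (11) and (5), this gives

$$XY\prec T^{-5\kappa/16},\qquad\|M_t-\pi\|_{-q}\prec T^{-5\kappa/16}. \tag{12}$$

**Step 2: the uniform bound.** We have $M_t(e^{-A_t})=1$, so (10) and (12) give

$$\pi(e^{-A_t})\le2. \tag{13}$$

The function $A_t$ belongs to the class that defines $\Lambda$. Hence $A_t\le\min A_t+1$ on a ball of radius $1/\Lambda$. By (13) and the definition of $\Gamma$, it follows that $\min A_t\ge-\Gamma$.

By (1), we can write $A_t=\psi-R(t)$, where

$$\psi(\theta)=\Big\langle\int_0^tr_u\,du,\ \varphi(\theta)-f\Big\rangle,\qquad R(t)=\int_0^t\|r_u\|^2du .$$

Assumption 4.1 says that $-\delta\psi(\theta)$ is the average of $\psi$ under some probability measure. So $-\delta\psi(\theta)\ge\min\psi$ for every $\theta$, which gives $\min\psi\le0$ and $\max\psi\le|\min\psi|/\delta$. Since $|\min\psi|+R(t)=-\min A_t\le\Gamma$, we conclude that

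$$\|A_t\|_0\le\Gamma/\delta,\qquad R(t)\le\Gamma .$$

This improves the first bound in (9).

If $f_\nu=f$, then $\nu(\psi)=0$. The entropy inequality $\nu(g)\le D_{\rm KL}(\nu\|\pi)+\log\pi(e^g)$, applied to $g=-A_t$, and (13) therefore give

$$R(t)\le\min\{\Gamma,\ I(f)+\log2\}. \tag{14}$$

**Step 3: the Hölder bound.** Fix $s<t$, and put $a=A_t-A_s$ and $\omega=\omega(s,t)$. Use (8) with $g=e^{-A_t}$. The left side is $1-\mu_s(e^{-a})$. The first term on the right vanishes, because $N$ has mass zero. By Lemma A.2 the integral is $\prec XY\omega$ in absolute value, hence at most $\epsilon_T\omega$ by (12). Also, by (1),

$$\mu_s(a)=\int_s^t\langle r_u,r_s-r_u\rangle\,du\le\frac12\int_s^t\big(\|r_s\|^2-\|r_u\|^2\big)\,du .$$

Adding the two estimates gives the key inequality

$$0\le\mu_s\big(e^{-a}-1+a\big)\le\frac12\int_s^t\big(\|r_s\|^2-\|r_u\|^2\big)\,du+\epsilon_T\,\omega(s,t). \tag{15}$$

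Suppose that $\omega\le1$. Then $t-s\le2(1+s)\omega$, and $\|r_s\|\le\rho(s)$ because $s<\sigma$. So the right side of (15) is $\prec\omega$. Since $e^{-a}-1+a\ge\frac12e^{-\|a\|_0}a^2$, we get $\mu_s(a^2)\prec\omega$, and hence $M_s(a^2)\prec\omega$. By (9) and (12),

$$\pi(a^2)\le M_s(a^2)+C\|a\|_q^2\,\|M_s-\pi\|_{-q}\prec\big(1+X^2T^{-5\kappa/16}\big)\omega\prec\omega .$$

Now (F2) and (7) give, for every $\varepsilon\in(0,1)$,

$$\|a\|_{q+1}\prec\omega^{(1-\varepsilon)/2}\big(T^{1/2}\omega\big)^\varepsilon\le T^{\varepsilon/2}\omega^{1/2}.$$

Thus $\|a\|_{q+1}\prec\omega^{1/2}$. If $\omega>1$ the same bound holds, since $\|a\|_{q+1}\prec1$ by (7), (9) and (F2). For large $T$ we obtain $\|a\|_{q+1}\le\frac12X\omega^{1/2}$.

Both bounds in (9) have been improved. Hence $\tau=\sigma$, and (12)–(15) hold on $[0,\sigma]$.

### A.3 From the average loss to the current loss

Fix $t\in[1,\sigma]$, and for $s<t$ let $S(s)=(t-s)^{-1}\int_s^t\|r_u\|^2du$. By (15) and $\omega(s,t)\le(t-s)/(1+s)$, for almost every $s$,

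$$S'(s)=\frac{S(s)-\|r_s\|^2}{t-s}\le\frac{2\epsilon_T}{(1+s)(t-s)} .$$

Integrating from $0$ to $t-1/T$ gives

$$S(t-1/T)\le\frac{R(t)+8\epsilon_T\log T}{t}.$$

Choose $u\in[t-1/T,t]$ with $\|r_u\|^2\le S(t-1/T)$. Since $\bar\omega(u,t)\le2/t$, the definition of $N$ and (12) give

$$\|r_t-r_u\|\le C\|\mu_t-\mu_u\|_{-q}\le C\big(Yt^{-1/2}+T^{-1}\big)\le\epsilon_Tt^{-1/2}.$$

As $R(t)\le\log T$, it follows for large $T$ that $t\|r_t\|^2\le R(t)+\frac14$. By (14),

$$t\|r_t\|^2\le\min\{\Gamma+1,\ I(f)+1\}\qquad(1\le t\le\sigma). \tag{16}$$

It remains to show that $\sigma=T$. If $\sigma<T$, right-continuity gives $(1+\sigma)\|r_\sigma\|^2\ge\log T$. Since $\|r\|\le2$, this forces $\sigma\ge1$. Then (16) gives $\log T\le2(\Gamma+1)$, contradicting $\Gamma=o(\log T)$. So $\sigma=T$, and (16) implies (4). $\square$

## B Proof of Proposition 5.2

Let $\mathcal H$ be the dual of the Sobolev space $H^q(D)$. Since $q>k/2+2$,

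$$\|m\|_{-q}\le C\|m\|_{\mathcal H}\le C'\|m\|_{-2}.$$

We use the Burkholder–Davis–Gundy (BDG) inequality in Hilbert space [MR16]: a càdlàg martingale $U$ with $U_0=0$ and quadratic variation $[U]$ satisfies $\mathbb E\sup_{u\le t}\|U_u\|^{2l}\le C_l\,\mathbb E[U]_t^l$ for every $l\ge1$.

The defect $W$ is the compensated sum of the jumps of $\mu_t$. It is an $\mathcal H$-valued martingale with jumps of norm at most $C/n$. Up to time $\sigma$ the event rate is at most $2n\rho(u)$. The number $Q$ of events in $(s\wedge\sigma,t\wedge\sigma]$ is therefore dominated by a Poisson variable of mean $2n\int_s^t\rho$, so

$$\|Q\|_{L^l}\prec1+nT^{1/2}\omega(s,t).$$

BDG and $n\ge T^{1/2+\eta}$ give, for $s\le t\le T+1$,

$$\Big\|\sup_{s\le u\le t}\|W_{u\wedge\sigma}-W_{s\wedge\sigma}\|_{\mathcal H}^2\Big\|_{L^l}\prec\frac1{n^2}+\frac{T^{1/2}}n\,\omega(s,t)\prec T^{-\eta}\bar\omega(s,t).$$

Take $l$ large, and apply Markov's inequality and a union bound over the $O(T^2)$ pairs of integers $s\le t\le T+1$. With probability at least $1-\frac12T^{-p}$, all these suprema are at most $T^{-5\eta/6}\bar\omega(s,t)$. For real $s\le t$ we have $\bar\omega(\lfloor s\rfloor,\lceil t\rceil)\le C\bar\omega(s,t)$. Since $2\kappa<5\eta/6$, the second condition in (5) follows.

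For the first condition, BDG for independent summands shows that $\|\mu_0-\pi\|_{\mathcal H}$ has $L^{2l}$ norm at most $C_ln^{-1/2}\le C_lT^{-\eta/2}$. Markov's inequality completes the proof. $\square$

## C Proof of Theorem 6.1

We verify (5), with $\kappa$, $q$ and $\mathcal H$ as in Appendix B. Let $b^j(g)=-\mu^j(g\tilde V+\beta\nabla g\cdot\nabla\tilde V)$ be the drift of (3) at $\mu^j$. For $j\Delta\le T$, put $\gamma_j=\Delta\rho(j\Delta)$. Our choice of parameters gives $\gamma_j\ge T^{-1/2-\eta}\ge1/n$. Define

$$\zeta_j=\big(\mu^{j+1}-\mu^j-\Delta b^j\big)\,\mathbf 1\{\|r_{j\Delta}\|\le\rho(j\Delta)\},$$

and let $\mathcal F_j$ be the history of the first $j$ steps. We claim that, for every $l$,

$$\|\zeta_j\|_{L^l(\mathcal H)}\prec\gamma_j,\qquad\big\|\mathbb E[\zeta_j\mid\mathcal F_j]\big\|_{\mathcal H}\prec\gamma_j^2. \tag{17}$$

Condition on $\mathcal F_j$, and assume that the indicator equals one. Every derivative of the residual in $x$ is bounded, because $f_{\mu^j}$ and $f$ belong to $\mathcal C$. Interpolation on the input ball, as in (F2), gives $\sup_x|r(x)|\le C_\varepsilon\|r\|^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. Since $\rho\ge T^{-1/2}$, it follows that $\Delta\|\hat V\|_2\prec\gamma_j$ for every batch.

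Let $\xi_i\in\{-1,0,1\}$ be the change in the multiplicity of neuron $i$ in step 3. Put $Q=\sum_i|\xi_i|$ and $n'=n+\sum_i\xi_i$. Given the batch, the $\xi_i$ are independent, with

$$\mathbb E\xi_i=-\Delta v_i+O(\Delta^2v_i^2),\qquad\|Q\|_{L^l}\prec1+n\gamma_j\prec n\gamma_j .$$

Steps 3 and 4 add or remove at most $2Q$ neurons. Thus $\|\zeta_j\|_{-2}\prec\gamma_j+Q/n$, which proves the first part of (17).

For the second part, take $\|g\|_2\le1$, and write $g_i=g(\theta_i')$ and $\bar g=n^{-1}\sum_ig_i$. Given steps 1–3, the mean of $\mu^{j+1}(g)$ is

$$\frac1{n'}\sum_i(1+\xi_i)g_i=\bar g+U,\qquad U=\frac1{n'}\sum_i\xi_i(g_i-\bar g).$$

We have $|U|\le\min\{2,2Q/n'\}\le4Q/n$, as one sees by separating the cases $n'\ge n/2$ and $n'<n/2$. Replacing $n'$ by $n$ in $U$ therefore changes it by at most $4Q^2/n^2$, whose mean is $\prec\gamma_j^2$.

Now average over the $\xi_i$, use $\sum_iv_i=0$, and expand $g_i$ around $\theta_i$. Up to an error $\prec\gamma_j^2$, the mean of $\mu^{j+1}(g)$ given the batch is

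$$\mu^j(g)-\frac\Delta n\sum_i\big(v_i\,g(\theta_i)+\beta\nabla g(\theta_i)\cdot\nabla\hat V(\theta_i)\big).$$

Since $\hat V$ is an unbiased estimate of $V$, the average of this expression over the batch is $\mu^j(g)+\Delta b^j(g)$. This proves (17).

We have $\sum_{i\le j<i'}\gamma_j^2\prec\Delta\,\omega(i\Delta,i'\Delta)$. Apply BDG and Minkowski's inequality to the centered $\zeta_j$, and the triangle inequality to their conditional means. This gives

$$\Big\|\sum_{i\le j<i'}\zeta_j\Big\|_{L^l(\mathcal H)}\prec T^{-\eta/2}\,\bar\omega(i\Delta,i'\Delta)^{1/2}.$$

For $s\le t\le\sigma$, take $i=\lfloor s/\Delta\rfloor$ and $i'=\lfloor t/\Delta\rfloor$. Then $W_t-W_s$ equals this sum plus the drift over two incomplete steps. The latter has norm at most $C\Delta\rho(s)\prec\Delta\,\bar\omega(s,t)^{1/2}$. Also $\bar\omega(i\Delta,i'\Delta)\le C\bar\omega(s,t)$.

A union bound over the $O(T^4)$ pairs $(i,i')$, with $l$ large, yields the second condition in (5). The first was checked in Appendix B. Theorem 5.1 now applies. $\square$

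## D Proof of Theorem 4.5

Here constants may depend on the problem, and we may assume that $n$ is large. The excess loss is

$$G[\mu]=\mathcal E[\mu]-\mathcal E[\mu_*]=\mu(\tilde V_*)+\tfrac12\|f_\mu-f_{\mu_*}\|^2 .$$

**Quadratic growth.** Fix small disjoint convex balls $B_l$ around the $z_l$ on which $\tilde V_*$ is uniformly convex. Since $\tilde V_*\ge c\operatorname{dist}(\cdot,\{z_l\})^2$, the mean squared distance to the atoms is at most $CG$. Consequently

$$\Big\|\sum_l(\mu(B_l)-w_l)\varphi(z_l)\Big\|+\Big|\sum_l(\mu(B_l)-w_l)\Big|\le C\sqrt G .$$

By affine independence, for every $\mu\in\mathcal M(D)$,

$$|\mu(B_l)-w_l|\le C\sqrt{G[\mu]}. \tag{18}$$

A network of width $n$ has $n\mu(B_1)\in\mathbb Z$, so $G\ge c\operatorname{dist}(nw_1,\mathbb Z)^2/n^2$. If $m\ge2$, this distance is at least $\frac12\min(w_1,1-w_1)$ for one of any two consecutive $n$. This proves the lower bound.

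**A local gradient inequality.** Let $\mathcal D=\mu(|\nabla V|^2+\tilde V^2)$. By (1), $\|\tilde V-\tilde V_*\|_2\le C\sqrt G$. So there is $e_0>0$ such that, whenever $G\le e_0$:

* $\mu(B_l)\ge w_l/2$ for each $l$;
* $\tilde V\ge c$ outside the balls;
* $\tilde V$ is uniformly convex on each $B_l$, with an interior minimum of value $m_l$.

On $B_l$ we then have $0\le\tilde V-m_l\le C|\nabla V|^2$. Hence $m_l^2\le C(\tilde V^2+|\nabla V|^2)$ there, and integrating over $B_l$ gives $m_l^2\le C\mathcal D$. By convexity of $\mathcal E$ and (18),

$$G\le(\mu-\mu_*)(\tilde V)\le C\mathcal D+\sum_lm_l(\mu(B_l)-w_l)\le C\mathcal D+C\sqrt{\mathcal DG}.$$

Therefore

$$G\le C\mathcal D\qquad\text{whenever }G\le e_0. \tag{19}$$

**Entering the basin.** Choose $\nu$ with $G[\nu]\le e_0/4$ and $D_{\rm KL}(\nu\|\pi)<\infty$, by conditioning $\pi$ on small balls around the atoms. Fix $t_0>4(D_{\rm KL}(\nu\|\pi)+\log2)/e_0$ and $q>k/2+2$. On $[0,t_0]$, the functions $A_t$ and $\tilde V_t$ are bounded in $C^q$. So (6) and (8) give

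$$|\pi(e^{-A_{t_0}})-1|\le C\Big(\|\mu_0-\pi\|_{-q}+\sup_{t\le t_0}\|W_t\|_{-q}+\beta\Big).$$

As in Appendix B, the first two terms have fourth moments $O(n^{-2})$. For $\alpha\ge\alpha_0$ we thus have $\pi(e^{-A_{t_0}})\le2$, except with probability $O(n^{-2})$. On this event, convexity and the entropy inequality give

$$\int_0^{t_0}(G[\mu_u]-G[\nu])\,du\le-\nu(A_{t_0})\le D_{\rm KL}(\nu\|\pi)+\log2 .$$

Hence the process enters $\{G\le e_0/2\}$ by time $t_0$.

**Remaining in the basin.** From now on constants may depend on $\alpha$. Let $\mathcal L$ be the generator of the process. Replacing $\theta_i$ by $\theta_j$ changes $G$ by

$$d_{ij}=\frac{\tilde V(\theta_j)-\tilde V(\theta_i)}n+\frac{\|\varphi(\theta_j)-\varphi(\theta_i)\|^2}{2n^2}.$$

Summing against the rates (2) and adding the transport term gives

$$\mathcal LG\le-\beta\mu(|\nabla V|^2)-\mu(\tilde V^2)+\frac2n\mu(|\tilde V|)\le-\beta\mu(|\nabla V|^2)-\frac12\mu(\tilde V^2)+\frac2{n^2}. \tag{20}$$

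The numbers $nd_{ij}$ are bounded, and their squares, summed against the rates, total at most $Cn(\mu(\tilde V^2)+n^{-2})$. For a small constant $\lambda>0$, (19) and (20) therefore give, on $\{G\le e_0\}$,

$$\mathcal LG\le-cG+2n^{-2},\qquad\mathcal Le^{\lambda nG}\le\lambda ne^{\lambda nG}\big(-cG+Cn^{-2}\big)\le C .$$

By the second inequality and optional stopping, the probability that $G$ exceeds $e_0$ within time $t$ of entry is at most $e^{-\lambda ne_0}(e^{\lambda ne_0/2}+Ct)$. This is exponentially small in $n$ for $t\le e^{\lambda ne_0/2}$.

By the first inequality, for $t\ge t_0$, the paths that have entered by $t_0$ and have not left contribute at most $e_0e^{-c(t-t_0)}+Cn^{-2}$ to $\mathbb EG[\mu_t]$. The remaining paths have probability $O(n^{-2})$, and $G$ is bounded. This proves the upper bound. $\square$

## E Proof of Proposition 7.2

Transport is absent, since $\varphi$ is locally constant. Let $w_1,w_2,w_3$ be the masses of the three circles. The two components of the residual and the three values of the potential are

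$$r^{(1)}=w_3+aw_1-a/8,\quad r^{(2)}=aw_1,\qquad V_1=a(r^{(1)}+r^{(2)}),\quad V_2=0,\quad V_3=r^{(1)}.$$

In the region $\{w_1\ge\frac14,\ w_3\le\frac12\}$ we have $a/8\le r^{(1)}\le w_3+a$ and $0\le r^{(2)}\le2r^{(1)}$. So $0\le V_1\le3ar^{(1)}$, and for $a\le1/12$,

$$\tilde V_3\ge(\tfrac12-3a)r^{(1)}\ge\frac a{32},\qquad\tilde V_1\le(3a-w_3)_+(w_3+a)\le4a^2 .$$

In this region the drift of $w_1$ is therefore at least $-4a^2$, and the drift of $w_3$ is at most $-aw_3/32$.

Let $t_1=1/(100a^2)$. The initial masses converge to $1/3$ in probability, and the martingale parts of $w_1$ and $w_3$ have variance $O(t_1/n)=o(1)$ at time $t_1$. Since $\frac13-4a^2t_1>\frac14$, Doob's inequality shows that the process stays in the region until $t_1$ with probability $1-o(1)$. Call this event $\Omega$.

The process $e^{at/32}w_3(t)$, stopped on leaving the region, is a nonnegative supermartingale. Thus

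$$\mathbb E[w_3(t_1)\mathbf 1_\Omega]\le e^{-at_1/32}=n^{-2}.$$

Because $nw_3$ is an integer, $w_3(t_1)=0$ with probability $1-o(1)$. Cloning cannot restore an extinct type.

On $\Omega$ and before time $t_1$, the loss is at least $\frac12(a/4)^2$. After extinction we have $r^{(2)}-r^{(1)}=a/8$, so the loss is at least $a^2/256$ forever. $\square$
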